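# Tight proof-length bounds for clausal and schematic axiomatizations of a logic with probabilistic counterfactuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logic $\mathcal{PCO}$ combines probabilities, observations and interventions, and has no arithmetical operations. Barbero and Virtema axiomatized it with two infinitary rules. We determine the cost of replacing these rules by axioms, over any signature with $N\ge5$ assignments. If every valid disjunction of (conditional) probability atoms is an axiom, then valid formulas with $t\ge 3N$ atoms need $(\Theta(t/N))^{N-1}$ such axioms in the worst case. Sound axiom schemes with a bounded number of probability atoms cannot achieve a degree below $N-1$ either. Over $n\geq3$ binary variables, some formulas of length $2^{O(n)}$ need $2^{2^n-n-1}$ valid disjunctions as axioms, although $O(4^n)$ suffice if the disjunctions may contain linear inequalities.

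## 1 Introduction

Causal inference deals with probabilities that are evaluated after a system has been observed, manipulated, or both. The language $\mathcal{PCO}$, interpreted over causal multiteams (Barbero and Sandu, 2023), describes such probabilities without adding or multiplying them. Barbero and Virtema (2023a) gave a strongly complete deduction system for each finite signature. It has two infinitary rules, one of which splits a proof into a case for every rational value of a probability. They asked about finitary systems, which can only be weakly complete.

Logics without arithmetic are usually made finitary by expressing linear reasoning through *clauses*, that is, valid disjunctions of probability atoms. The conclusions of rule (B) of Heifetz and Mongin (2001) have this form, and so do the cancellation conditions of Scott (1964). Adding *all* valid clauses to the finitary part of the Barbero–Virtema system easily gives weak completeness. We ask how much of the infinite case distinction must survive in a finite proof.

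Let the signature have $N\geq5$ assignments. We show that valid formulas built from $t\ge3N$ atoms need $(\Theta(t/N))^{N-1}$ clauses in the worst case, with absolute constants. The lower bound is unconditional. Proofs may use all propositional tautologies, introduce new events, numbers and variables, and reuse lemmas under arbitrarily nested observations and interventions. For a fixed signature we also obtain a lower bound $\Omega(t^{N-1})$ when the clauses are replaced by any sound axiom schemes with boundedly many probability atoms. The hard formulas follow from $O(t^2)$ clauses in the language of linear inequalities of Fagin et al. (1990), so their difficulty comes from the lack of arithmetic.

We know of no published bound on the length of $\mathcal{PCO}$ proofs. Ibeling et al. (2023) and Moss and Pedersen (2026) show that certain logics without arithmetic are not finitely axiomatizable, which concerns the number of schemes rather than the length of proofs. Counting only nonclassical axioms is familiar from the lower bounds of Hrubeš (2007) for modal logics. Closest to our argument is that of Hadarean et al. (2015), who bound the number of theory clauses in SMT proofs by exhibiting valuations no two of which are excluded by the same clause. Their proofs may use only the atoms of the input formula. Example 3.2 shows that this restriction matters greatly here.

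To remove it, we construct many nonadditive probability assignments such that a genuine distribution lies between any two of them, simultaneously for every conditional probability. This use of midpoints is modelled on the hiding sets of Kaibel and Weltge (2015). The construction exploits the fact that $\mathcal{PCO}$ atoms express only special linear inequalities (Barbero and Virtema, 2023b).

## 2 Preliminaries

The definitions and facts in this section are from Barbero and Virtema (2023a).

### 2.1 Causal multiteams

A **signature** $\sigma$ consists of finitely many variables with finite ranges. We assume that each range has at least two values. An **assignment** gives a value to every variable. A **multiteam** is a finite set of **rows**, which are assignments labelled by distinct natural numbers called **keys**.

A **causal multiteam** is a pair $T=(T^-,\mathcal F)$. Here $T^-$ is a multiteam, and the **function component** $\mathcal F$ gives each of some variables, the **endogenous** ones, a nonconstant function of the other variables, which all rows obey. We consider only recursive causal multiteams, in which these dependencies are acyclic.

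Let $\iota$ be a consistent conjunction of equalities $X=x$. The **intervention** $T_\iota$ deletes the functions of the variables in $\iota$, sets these variables as prescribed in every row, and recomputes the remaining endogenous variables. The **observation** $T^\alpha$ keeps the rows $s$ with $(\{s\},\mathcal F)\models\alpha$. Neither operation alters the key of a row.

### 2.2 Languages $\mathcal{CO}$ and $\mathcal{PCO}$

Let $\rhd\in\{\ge,>\}$ and $r\in[0,1]\cap\mathbb Q$. The $\mathcal{CO}$ formulas $\alpha,\beta,\gamma$, the **probabilistic atoms** $\eta$, and the $\mathcal{PCO}$ formulas $\varphi,\psi,\chi$ are given by

$$
\begin{aligned}
\alpha&::=X=x\mid X\ne x\mid\alpha\land\alpha\mid\alpha\supset\alpha\mid\iota\mathbin{\Box\!\!\to}\alpha,\\
\eta&::=\Pr(\alpha)\rhd r\mid\Pr(\alpha)\rhd\Pr(\beta),\\
\varphi&::=X=x\mid X\ne x\mid\eta\mid\varphi\land\varphi\mid\varphi\sqcup\varphi\mid\alpha\supset\varphi\mid\iota\mathbin{\Box\!\!\to}\varphi.
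\end{aligned}
$$

We omit counterfactuals with inconsistent antecedents, which are trivially true.

A literal holds in $T$ if it holds in every row. The connectives $\land,\sqcup$ are classical. We have $T\models\alpha\supset\varphi$ iff $T^\alpha\models\varphi$, and $T\models\iota\mathbin{\Box\!\!\to}\varphi$ iff $T_\iota\models\varphi$. Probabilistic atoms hold in empty causal multiteams, and so do all formulas. Otherwise $\Pr(\alpha)$ denotes the proportion $P_T(\alpha)$ of rows that satisfy $\alpha$.

The operators $\top,\bot,\neg,\lor,\equiv$ are definable in $\mathcal{CO}$ and act classically on each row. The expressions $\Pr(\alpha)\le r$ and $\Pr(\alpha)<r$ abbreviate $\Pr(\neg\alpha)\ge1-r$ and $\Pr(\neg\alpha)>1-r$. The relations $=$ and $\ne$ are defined from these.

The **weak negation** $\varphi^C$ is defined recursively:

- it replaces a probabilistic atom by the opposite inequality, and a literal $\alpha$ by $\Pr(\alpha)<1$;
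- it exchanges $\land$ and $\sqcup$, and commutes with $\iota\mathbin{\Box\!\!\to}$;
- $(\alpha\supset\varphi)^C$ is $\Pr(\alpha)>0\land(\alpha\supset\varphi^C)$.

On nonempty causal multiteams it is classical negation. Hence $\varphi\to\psi:=\varphi^C\sqcup\psi$ is the material conditional.

For every $\mathcal F$ there is a $\mathcal{CO}$ formula $\Phi^{\mathcal F}$ that holds in a nonempty causal multiteam iff its function component is $\mathcal F$.

## 3 The axiom systems

### 3.1 Further notation

A **conditional atom** is a formula $\eta$ or $\gamma\supset\eta$. In semantic arguments we read the first form as $\top\supset\eta$. A **clause** is a $\sqcup$-disjunction of any finite number of conditional atoms. A **$t$-formula** is built by $\land,\sqcup,{}^C$ from at most $t$ distinct conditional atoms. Numbers in formulas are written as fractions in binary.

A **scheme** is built like a $\mathcal{PCO}$ formula, except that it may also contain ${}^C$ and formula letters. These may not occur in antecedents of $\supset,\mathbin{\Box\!\!\to}$ or in arguments of $\Pr$. An instance replaces the letters by $\mathcal{PCO}$ formulas. A scheme is **sound** if all its instances are valid. Its **width** is its number of occurrences of probabilistic atoms, before the letters are replaced.

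### 3.2 Axioms and rules

The system $\mathsf{Base}$ is that of Barbero and Virtema (2023a), without the infinitary rules and without the axioms P3, P3b, P6b, O2, O3, which express additivity, monotonicity and the quotient formula. It consists of the following.

- **T1.** All instances of propositional tautologies in $\land,\sqcup,\to,{}^C,\top,\bot$.
- **P1, P2.** $\alpha\leftrightarrow\Pr(\alpha)=1$, and $\Pr(\alpha)\ge0$.
- **P4, P5.** $\Pr(\alpha)\le q\to\Pr(\alpha)<r$ for $q<r$, and $\Pr(\alpha)<r\to\Pr(\alpha)\le r$.
- **P6.** $\Pr(\alpha\equiv\beta)=1\to(\Pr(\alpha)=r\to\Pr(\beta)=r)$.
- **CP1, CP2.** $(\Pr(\alpha)=q\land\Pr(\beta)=r)\to\Pr(\alpha)\rhd\Pr(\beta)$ for $q\rhd r$.
- **O1, O1b.** $\Pr(\alpha)=0\to(\alpha\supset\psi)$, and $(\alpha\supset\bot)\to\Pr(\alpha)=0$.
- **O4.** $(\alpha\supset\psi)\to(\alpha\to\psi)$.
- **O5.** Distribution of $\alpha\supset$ over $\land,\sqcup$, and $(\alpha\supset(\beta\supset\psi))\leftrightarrow((\alpha\land\beta)\supset\psi)$.
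- **C1–C3.** Distribution of $\iota\mathbin{\Box\!\!\to}$ over $\land,\sqcup,\supset$.
- **C4, C4b.** The laws for merging two successive interventions, the later one taking precedence, and for splitting an intervention in two.
- **C5.** $(\iota\mathbin{\Box\!\!\to}\bot)\to\psi$.
- **C7.** $(\iota\land\psi)\to(\iota\mathbin{\Box\!\!\to}\psi)$ for $\psi$ without counterfactuals.
- **C8, C8b.** $(\iota\mathbin{\Box\!\!\to}\eta)\leftrightarrow\eta'$, where $\eta'$ has $\Pr(\iota\mathbin{\Box\!\!\to}\alpha)$ in place of each $\Pr(\alpha)$.
- **T2, A1–A3, C6, C9–C11.** Axioms about events, ranges and causal laws. We only use that they are valid and are built from $\mathcal{CO}$ formulas by $\land,\sqcup,{}^C,\mathbin{\Box\!\!\to}$.

The rules are modus ponens (MP), replacement of provable equivalents (Rep), and

$$
\frac{\psi\to\chi}{(\alpha\supset\psi)\to(\alpha\supset\chi)}\qquad
\frac{\psi\to\chi}{(\iota\mathbin{\Box\!\!\to}\psi)\to(\iota\mathbin{\Box\!\!\to}\chi)}\qquad
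\frac{\alpha\to\psi}{\alpha\supset\psi}.
$$

Proofs are sequences of formulas without hypotheses, and a line may be used any number of times. We will also mention the infinitary rule $\bot^\omega$, which infers $\psi\to\bot$ from the premises $\psi\to\Pr(\alpha)\ne r$ for all $r$.

The **clausal system** $\mathsf{Cl}$ adds all valid clauses to $\mathsf{Base}$ as axioms. The **cost** of a formula is the least number of distinct clause axioms in a $\mathsf{Cl}$-proof of it. We write $\kappa_\sigma(t)$ for the greatest cost of a valid $t$-formula of signature $\sigma$.

A **schematic system of width $w$** adds to $\mathsf{Base}$ the instances of an arbitrary set of sound schemes of width at most $w$.

### 3.3 Remarks on the axioms and rules

The set of schemes may be infinite, so arbitrary side conditions on events and numbers are allowed. The finitary part of the Barbero–Virtema system is a schematic system of width $8$. By the next lemma, each instance of the five omitted axioms also has bounded cost in $\mathsf{Cl}$.

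**Lemma 3.1.** *A formula with $t$ occurrences of literals and probabilistic atoms is provably equivalent in $\mathsf{Base}$ to a $t$-formula. Moreover, $\kappa_\sigma(t)\le3^t$. In particular, $\mathsf{Cl}$ proves every valid formula.*

*Proof.* Work from the inside out, using Rep. By P1 and P2, replace each literal $\alpha$ outside antecedents and arguments of $\Pr$ by $\Pr(\alpha)\ge1$. By O5, C1–C3, C8 and C8b, a prefix $\alpha\supset$ or $\iota\mathbin{\Box\!\!\to}$ distributes over $\land,\sqcup$ and is absorbed by each conditional atom.

A valid $t$-formula follows by T1 and MP from the disjunctions in its full conjunctive normal form, all of which are valid. The weak negation of a conditional atom is a conjunction of at most two conditional atoms. Distributing gives at most $\sum_j\binom tj2^j=3^t$ valid clauses. ∎

New atoms can reduce the cost dramatically.

**Example 3.2.** Let $\alpha_1,\dots,\alpha_N$ be pairwise incompatible. For all nonnegative integers $k_i$ with sum $s$, the clause $\bigsqcup_i\Pr(\alpha_i)\le k_i/s$ is valid. There are $\binom{s+N-1}{N-1}$ such clauses. They all follow from $O(Ns^2)$ clauses that add one term at a time, using the new atoms $\Pr(\alpha_1\lor\dots\lor\alpha_j)>u/s$. A lower bound therefore needs a sum whose partial sums cannot be expressed.

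## 4 Soundness for pseudo-frequencies

Write $[N]=\{1,\dots,N\}$. By a **pair** we mean $(A,B)$ with $A\subseteq B\subseteq[N]$ and $B\ne\emptyset$. It is **proper** if $\emptyset\ne A\ne B$.

A **pseudo-frequency** $\pi$ gives each pair a rational number $\pi(A|B)\in[0,1]$ such that

$$\pi(A|B)=0\iff A=\emptyset,\qquad \pi(A|B)+\pi(B\setminus A|B)=1.$$

A **state** is a causal multiteam without endogenous variables whose keys lie in $[N]$. States are closed under observations and interventions. For a state $T$, define $T\models_\pi\varphi$ as in Section 2.2, but replace $P_T(\alpha)$ by $\pi(A|B)$, where $A$ and $B$ are the key sets of $T^\alpha$ and $T$. A formula is **$\pi$-valid** if it holds under $\pi$ in every state.

**Proposition 4.1.** *The axioms of $\mathsf{Base}$ are $\pi$-valid. Its rules, and $\bot^\omega$, preserve $\pi$-validity.*

*Proof.* The empty state satisfies everything, and $\mathcal{CO}$ formulas keep their usual meaning. In a nonempty state, the complement law gives $\le,<,=,\ne$ their numerical meanings. Furthermore, $\Pr(\alpha)$ is $0$ iff no row satisfies $\alpha$, and $1$ iff all rows do. An induction on $\varphi$ now shows that $\varphi^C$ is the classical negation of $\varphi$ on nonempty states. This gives T1 and MP. It also shows that the last group of axioms keep their usual truth values.

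Axioms P1, P6, O1 and O1b follow from the description of the values $0$ and $1$. Axioms P2, P4, P5, CP1, CP2 and the rule $\bot^\omega$ only require each probability to be a rational number in $[0,1]$.

The remaining axioms follow from the semantic clauses and these facts about states:

- $(T^\alpha)^\beta=T^{\alpha\land\beta}$ and $(T_\iota)^\alpha=(T^{\iota\Box\!\to\alpha})_\iota$;
- interventions preserve keys, and later interventions overwrite earlier ones;
- $T^\alpha=T$ if $T\models\alpha$, and $T_\iota=T$ if $T\models\iota$.

For each of the three displayed rules, the conclusion holds in $T$ if the premise holds in $T^\alpha$ or $T_\iota$, as appropriate.

Finally, if $\psi\leftrightarrow\chi$ is $\pi$-valid, then $\psi$ and $\chi$ agree on all states, including those with one row. Replacing one by the other therefore changes neither truth values nor the rows that are observed or counted. Equivalent antecedents of counterfactuals contain the same equalities. So Rep preserves $\pi$-validity. ∎

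## 5 The lower bound

Fix $N\ge5$ and $L\ge2$. We arrange $[N]$ in a cycle, read indices modulo $N$, and put $\Gamma_i=\{i-1,i,i+1\}$. The pairs $(\{i\},\Gamma_i)$ and $(\Gamma_i\setminus\{i\},\Gamma_i)$ are the **special pairs at $i$**.

### 5.1 A generic distribution

For $x\in\mathbb Q^N$, write $x(A)=\sum_{i\in A}x_i$ and $x(A|B)=x(A)/x(B)$. Given a positive vector $p\in\mathbb Q^N$, define the linear form $\Delta_{A,B}(x)=x(A)p(B)-p(A)x(B)$. Then

$$x(A|B)=p(A|B)+\frac{\Delta_{A,B}(x)}{x(B)\,p(B)}.\tag{1}$$

Put $\ell_i=\Delta_{\{i\},\Gamma_i}$ and $f_i(x)=p_ix_{i+1}-p_{i+1}x_i$. With $u_i=x_i/p_i$ and $r_i=1/(p_ip_{i+1})$, we have

$$\ell_i=f_{i-1}-f_i,\qquad u_{i+1}-u_i=r_if_i.\tag{2}$$

Summing around the cycle gives $\sum_i\ell_i=0$ and $\sum_ir_if_i=0$.

If all $\ell_i(x)$ vanish, then the $f_i(x)$ are equal, hence zero, and $x$ is a multiple of $p$. So for every $z\in\mathbb Q^N$ with coordinate sum $0$ there is a unique $x^z$ with coordinate sum $0$ such that $\ell_i(x^z)=z_i$ for all $i$. It depends linearly on $z$.

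The following lemma rules out the partial sums of Example 3.2.

**Lemma 5.1.** *There is a positive rational probability vector $p$, with a common denominator of $O(N\log L)$ bits, such that:*

1. *distinct proper pairs have distinct values $p(A|B)$;*
2. *$\Delta_{A,B}(x^z)\ne0$ for every proper, nonspecial pair $(A,B)$ and every nonzero $z\in\{-L,\dots,L\}^N$ with coordinate sum $0$.*

*Proof.* Regard the $p_i$ as indeterminates. We show that each requirement excludes only the zeros of a nonzero polynomial.

For part 1, an identity $p(A)p(B')=p(A')p(B)$ between proper pairs forces $A=A'$ and $B=B'$, by unique factorization.

For part 2, fix $(A,B)$ and $z$. For $a,b\in[N]$, let $c_{ab}(i)$ be $1$ if $b\le i<a$, $-1$ if $a\le i<b$, and $0$ otherwise. We identify $i$ with the edge $\{i,i+1\}$. For $a\neq b$, the function $c_{ab}$ is nonzero on one of the two arcs between $a$ and $b$, and zero on the other. By (2),

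$$\Delta_{A,B}(x)=\sum_{a\in A,\ b\in B\setminus A}p_ap_b(u_a-u_b)=\sum_ig_ir_if_i,\qquad g_i:=\sum_{a\in A,\ b\in B\setminus A}c_{ab}(i)\,p_ap_b.$$

Let $Z_i=z_1+\dots+z_i$. These numbers are not all equal, since $Z_N=0$ and $z\ne0$. Put

$$R=\sum_ir_i,\quad R_z=\sum_iZ_ir_i,\quad G=\sum_ig_ir_i,\quad G_z=\sum_iZ_ig_ir_i.$$

From (2) we obtain $f_i(x^z)=R_z/R-Z_i$. Therefore

$$R\,\Delta_{A,B}(x^z)=GR_z-RG_z.\tag{3}$$

Suppose that (3) vanishes identically. We show that the pair is special, working in the factorial ring of Laurent polynomials in $p$.

In the variables $y_i=1/p_i$ we have $R=\sum_iy_iy_{i+1}$. This polynomial contains no squares, so a factorization into linear forms would make the $N$-cycle a complete bipartite graph. Since $N\ge5$, it follows that $R$ is prime. It does not divide $R_z$, because these quadratic forms in $y$ are not proportional. Hence $G=RW$ for some Laurent polynomial $W$.

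The exponents of each $p_j$ in $G$ lie between $-1$ and $1$, while its least and greatest exponents in $R$ are $-1$ and $0$. So all exponents in $W$ are $0$ or $1$. By homogeneity, $W=\sum_{\{a,b\}}w_{ab}p_ap_b$, where the sum is over two-element sets. We thus have

$$\sum_i(g_i-W)\,r_i=0.\tag{4}$$

Suppose that $a\in A$ and $b\in B\setminus A$ are not adjacent. Each arc between them contains an edge $i$ such that the monomial $p_ap_br_i$ arises from no other choice of a two-element set and an edge:

- If the arc has at least three edges, take an edge disjoint from $\{a,b\}$. Then nothing cancels, and the monomial determines both the set and the edge.
- If the arc is $a,d,b$, take the edge $\{a,d\}$. The monomial is $p_b/p_d$. Any representation of it uses a set $\{b,e\}$ and an edge $\{d,e\}$ with $e\ne b$, so $e=a$.

Comparing coefficients in (4) gives $c_{ab}(i)=w_{ab}$ for an edge of each arc, which is impossible.

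So every element of $A$ is adjacent to every element of $B\setminus A$. As $N\ge5$, either the pair is special or $B$ is an edge $\{i,i+1\}$. In the second case $\Delta_{A,B}=\pm f_i$, and $Rf_i(x^z)=R_z-Z_iR$ is not identically zero. Hence the pair is special.

After clearing denominators we have at most $9^N+3^N(2L+1)^N$ nonzero homogeneous polynomials, each of degree at most $2N$. If their product has degree $D$, it is nonzero at some point of $\{1,\dots,D+1\}^N$. Normalize that point to obtain $p$. ∎

We fix such a $p$ for the rest of the section.

### 5.2 The hard formulas

Let $\hat\alpha_1,\dots,\hat\alpha_N$ be pairwise incompatible, consistent conjunctions of equalities, each of length at most $n$. For instance, they may describe $N$ distinct assignments. The signature may contain further variables.

By the pigeonhole principle, there is an $s$ such that

$$K=\Big\{k\in[L]^N:\sum_ik_i=s\Big\}$$

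has at least $L^{N-1}/N$ elements. Put $h=s/N$.

Let $\varepsilon>0$ be a small rational number, to be fixed in Section 5.3. Terms $O(\varepsilon^j)$ refer to $\varepsilon\to0$ with $N,L,p$ fixed. For $i\in[N]$ and $l\in[L]$, put

$$\tau_{i,l}=p(\{i\}|\Gamma_i)+\frac{\varepsilon^3(l-h+\varepsilon)}{p(\Gamma_i)^2}.$$

We require $\varepsilon<\min_ip_i/L$ and $0<\tau_{i,l}<1$. Our $N(L+1)$ conditional atoms are

$$
\lambda_i:\ \Pr(\hat\alpha_i)\ge(1-\varepsilon^2)p_i,\qquad
\theta_{i,l}:\ (\hat\alpha_{i-1}\lor\hat\alpha_i\lor\hat\alpha_{i+1})\supset\Pr(\hat\alpha_i)\ge\tau_{i,l}.
$$

A truth valuation **has levels** $k\in[L]^N$ if it makes $\theta_{i,l}$ true exactly when $l\le k_i$. Let $\mathrm{Sum}$ be a Boolean combination of the $\theta_{i,l}$ that is true at levels $k$ iff $k\in K$.

We can choose $\mathrm{Sum}$ with $L(N\log L)^{O(1)}$ occurrences of atoms. Indeed, $k_i=l$ is expressed by $\theta_{i,l}\land\theta_{i,l+1}^C$, with the second conjunct omitted for $l=L$. So each binary digit of $k_i$ has a formula of size $O(L)$. Testing whether $N$ binary numbers sum to $s$ can be done in logarithmic depth by carry-save addition, and hence by a formula of polynomial size (Wegener, 1987).

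Define, with negations pushed down to the conditional atoms,

$$\varphi_{N,L}:=\Big(\bigwedge_i\lambda_i\land\bigwedge_i\theta_{i,1}\land\mathrm{Sum}\Big)^C.$$

**Lemma 5.2.** *The formula $\varphi_{N,L}$ is valid. It is a propositional consequence of $O(N^2L^2)$ valid disjunctions of linear inequalities between probabilities.*

*Proof.* Let $T$ be nonempty, and put $x_i=P_T(\hat\alpha_i)$. We read $\theta_{i,l}$ as the equivalent linear inequality $x_i\ge\tau_{i,l}\,x(\Gamma_i)$.

Suppose that all the $\lambda_j$ hold. Since $\sum_jx_j\le1$, we have $|x(\Gamma_i)-p(\Gamma_i)|\le\varepsilon^2$. If $\theta_{i,l}$ also holds, then (1) and $|l-h+\varepsilon|\le L$ give

$$\ell_i(x)\ge\varepsilon^3(l-h+\varepsilon)\frac{x(\Gamma_i)}{p(\Gamma_i)}\ge\varepsilon^3\Big(l-h+\varepsilon-\frac{L\varepsilon^2}{p(\Gamma_i)}\Big)>\varepsilon^3(l-h).$$

Write $S_i=\ell_1+\dots+\ell_i$. The following statements are therefore valid, for integers $1\le v\le NL$ and all applicable $i,l$:

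- $\theta_{i,l+1}$ implies $\theta_{i,l}$;
- $\lambda_1,\dots,\lambda_N,\theta_{i,l}$ imply $\ell_i>\varepsilon^3(l-h)$;
- $S_i>\varepsilon^3(v-ih)$ and $\ell_{i+1}>\varepsilon^3(l-h)$ imply $S_{i+1}>\varepsilon^3(v+l-(i+1)h)$;
- $S_N\le0$.

These are $O(N^2L^2)$ disjunctions of linear inequalities. A valuation that satisfies them and falsifies $\varphi_{N,L}$ has levels $k\in K$. It then satisfies $S_N>\varepsilon^3(s-Nh)=0$, a contradiction. ∎

### 5.3 A family of pseudo-frequencies

For $k\in K$, let $\bar k=(k_1-h,\dots,k_N-h)$ and define

$$\pi_k(A|B)=p(A|B)+\frac{\varepsilon^3\Delta_{A,B}(x^{\bar k})+e_{A,B}\,\varepsilon^4}{p(B)^2}.$$

Here $e_{A,B}$ is $1$ for the pairs $(\{i\},\Gamma_i)$, $-1$ for the other special pairs, and $0$ otherwise. In particular, $\pi_k(\{i\}|\Gamma_i)=\tau_{i,k_i}$.

We say that a function on pairs is **ordered like $p$** if the difference of its values at any two pairs has the same sign as the corresponding difference for $p(\cdot|\cdot)$.

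**Lemma 5.3.** *For all sufficiently small rational $\varepsilon>0$, the following hold.*

1. *Each $\pi_k$ is a pseudo-frequency, is ordered like $p$, and satisfies $\pi_k(\{i\}|[N])\ge(1-\varepsilon^2)p_i$ for all $i$.*
2. *For distinct $k,k'\in K$ there is a positive rational vector $m$ such that $m(\cdot|\cdot)$ is ordered like $p$ and, for all pairs $(A,B)$ and $(A',B')$, the number*
$$\frac{m(A)+m(A')}{m(B)+m(B')}\tag{5}$$
*lies weakly between $\pi_k(A|B)$ and $\pi_{k'}(A'|B')$.*

*Moreover, $\varepsilon$ can be chosen with $(N\log L)^{O(1)}$ bits.*

*Proof.* 1) Both $\Delta_{A,B}$ and $e_{A,B}$ vanish on improper pairs, and both change sign when $A$ is replaced by $B\setminus A$. So the complement law holds, and improper pairs receive their usual values $0$ and $1$. The other claims follow from $\pi_k(A|B)=p(A|B)+O(\varepsilon^3)$ and Lemma 5.1(1).

2) Choose $j$ with $k_j\ne k'_j$, and put $z=(\bar k+\bar k')/2$. Consider the linear system

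$$\sum_im_i=1,\qquad\ell_i(m)=\varepsilon^3(z_i+\varepsilon)\frac{m(\Gamma_i)}{p(\Gamma_i)}\quad(i\ne j).\tag{6}$$

Since $\ell_j=-\sum_{i\ne j}\ell_i$, at $\varepsilon=0$ this system is nonsingular, with solution $p$. For small $\varepsilon$ it therefore has a unique rational solution $m=p+O(\varepsilon^3)$. This solution is positive, and $m(\cdot|\cdot)$ is ordered like $p$.

Substituting back into (6) gives $m=p+\varepsilon^3x^z+O(\varepsilon^4)$. By (1),

$$m(A|B)=\tfrac12\big(\pi_k(A|B)+\pi_{k'}(A|B)\big)+O(\varepsilon^4).\tag{7}$$

The error term is zero for improper pairs. By (6), it is also zero for the special pairs at $i\ne j$. For every other pair,

$$\pi_k(A|B)-\pi_{k'}(A|B)=\varepsilon^3\,\frac{\Delta_{A,B}(x^{k-k'})}{p(B)^2},$$

and the coefficient of $\varepsilon^3$ is nonzero. For the special pairs at $j$ this holds because $k_j\ne k'_j$, and for the rest it is Lemma 5.1(2). So, for small $\varepsilon$, (7) places $m(A|B)$ between $\pi_k(A|B)$ and $\pi_{k'}(A|B)$. This proves the claim when the two pairs coincide.

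Suppose that the pairs differ. If $p(A|B)\ne p(A'|B')$, then (5) lies strictly between the two values at $\varepsilon=0$, and hence also for small $\varepsilon$. Otherwise, by Lemma 5.1(1), the three numbers are all $0$ or all $1$.

Each of the finitely many requirements on $\varepsilon$, including those in Section 5.2, is a sign condition on a rational function of $\varepsilon$. By Cramer's rule, these functions are quotients of integer polynomials whose coefficients have $(N\log L)^{O(1)}$ bits. A nonzero integer polynomial with coefficients of absolute value at most $H$ has no root in $(0,1/(H+1))$. Below such a bound all signs are constant, which gives the last claim. ∎

We fix such an $\varepsilon$.

### 5.4 Key lemmas and conclusion

**Lemma 5.4.** *For no $k\in K$ is $\varphi_{N,L}$ $\pi_k$-valid.*

*Proof.* Take a state with key set $[N]$ whose row with key $i$ satisfies $\hat\alpha_i$. Under $\pi_k$ it satisfies every $\lambda_i$. It satisfies $\theta_{i,l}$ iff $\tau_{i,k_i}\ge\tau_{i,l}$, that is, iff $l\le k_i$. So it has levels $k$ and falsifies $\varphi_{N,L}$. ∎

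Given a positive rational vector $m$ with least common denominator $M$, and a state $T$, let $T[m]$ be the causal multiteam with $Mm_i$ copies of the row with key $i$, for each key $i$ of $T$. It has no endogenous variables, and we evaluate formulas in it by the ordinary semantics.

**Lemma 5.5.** *A valid clause fails to be $\pi_k$-valid for at most one $k\in K$.*

*Proof.* Suppose that a clause is false in $T$ under $\pi_k$ and in $T'$ under $\pi_{k'}$, with $k\ne k'$. Take $m$ from Lemma 5.3, and let $U$ be the disjoint union of $T[m]$ and $T'[m]$. This is a causal multiteam, since no variable is endogenous. We show that every disjunct $\gamma\supset\eta$ is false in $U$.

Let $B,B'$ be the key sets of $T^\gamma,T'^\gamma$. Both are nonempty, because the disjunct is false in both states.

Suppose that $\eta$ is $\Pr(\alpha)\rhd r$, and let $A,A'$ be the key sets of $T^{\gamma\land\alpha},T'^{\gamma\land\alpha}$. Then $P_{U^\gamma}(\alpha)$ is the number (5). It is at most the larger of $\pi_k(A|B)$ and $\pi_{k'}(A'|B')$. Neither of these is $\rhd\,r$, so the disjunct is false in $U$.

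Suppose that $\eta$ is $\Pr(\alpha)\rhd\Pr(\beta)$. Since $\pi_k$, $\pi_{k'}$ and $m$ are all ordered like $p$, this comparison is false in both $T^\gamma[m]$ and $T'^\gamma[m]$. Adding the numbers of rows shows that it is false in $U^\gamma$.

Thus the clause is not valid. ∎

**Lemma 5.6.** *Suppose that the $\hat\alpha_i$ describe all $N$ assignments of the signature. For a sound scheme of width $w$, there are at most $2^w(N+1)^N$ vectors $k\in K$ for which some instance is not $\pi_k$-valid.*

*Proof.* There are $(N+1)^N$ states. Fix one of them, $T$. Each occurrence of a probabilistic atom in the scheme is evaluated in a certain state, obtained from $T$ by the observations and interventions in whose scope it lies. The **profile** of $k$ is the list of the truth values of these occurrences under $\pi_k$. At most $2^w$ vectors share their profile with no other vector. So it suffices to show that, if $k\ne k'$ have the same profile, then every instance holds in $T$ under $\pi_k$.

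Take $m$ from Lemma 5.3. Up to renaming keys, the operation $S\mapsto S[m]$ commutes with observations and interventions. It preserves emptiness and the truth of literals. When the scheme is evaluated in $T[m]$, each occurrence of a probabilistic atom has the truth value listed in the profile. For numerical bounds this follows from (5) with equal pairs, and for comparisons from the ordering.

It remains to treat the letters. We claim that, if $S,S'$ are nonempty states and $S[m],S'[m]$ have the same distribution of assignments, then $S$ and $S'$ satisfy the same formulas under $\pi_k$. If the distribution is concentrated on one assignment, only the probabilities $0$ and $1$ ever arise, and both states behave like the corresponding one-row multiteam. Otherwise, for each assignment that occurs, the keys carrying it and the set of all keys form a proper pair. Its $m$-value determines this pair, so $S=S'$.

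Now consider an instance that substitutes $\psi$ for a letter. Let $\psi^*$ be the $\sqcup$-disjunction of the formulas

$$\bigwedge_i\Pr(\hat\alpha_i)=P_{S[m]}(\hat\alpha_i)$$

over all nonempty states $S$ with $S\models_{\pi_k}\psi$, or $\bot$ if there are none. By the claim, $S[m]\models\psi^*$ iff $S\models_{\pi_k}\psi$, for every state $S$.

Do this for every letter. By induction on the scheme, the original instance holds in $T$ under $\pi_k$ iff the starred instance holds in $T[m]$. The starred instance is valid, since the scheme is sound. ∎

**Theorem 5.7 (Lower bound).** *Let $N\ge5$ and $L\ge2$. Then $\varphi_{N,L}$ is a valid $N(L+1)$-formula of length $L(nN\log L)^{O(1)}$, and the following hold.*

1. *Over any signature containing the $\hat\alpha_i$, every $\mathsf{Cl}$-proof of $\varphi_{N,L}$ uses at least $L^{N-1}/N$ distinct clause axioms. This remains true if $\bot^\omega$ is allowed.*
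2. *If the $\hat\alpha_i$ describe all the assignments of the signature, then every proof of $\varphi_{N,L}$ in a schematic system of width $w$ has at least $L^{N-1}/\big(2^wN(N+1)^N\big)$ lines.*

*Proof.* Validity is Lemma 5.2. The length follows from the size of $\mathrm{Sum}$ and the bounds on $p$ and $\varepsilon$.

By Proposition 4.1 and Lemma 5.4, for each $k\in K$ a proof must contain an axiom outside $\mathsf{Base}$ that is not $\pi_k$-valid. Since $|K|\ge L^{N-1}/N$, the two bounds follow from Lemmas 5.5 and 5.6. ∎

## 6 The upper bound

**Proposition 6.1.** *There is an absolute constant $c$ such that, if $\sigma$ has $N$ assignments and $t\ge N$, every valid $t$-formula has a $\mathsf{Cl}$-proof with at most $(ct/N)^{N-1}$ lines. The width of its clause axioms can be bounded in terms of $N$ alone.*

*Proof.* Let $\varphi$ be the formula, and let $\hat\alpha_1,\dots,\hat\alpha_N$ describe the assignments.

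*Fixing the laws and the support.* There are at most $8^N$ recursive function components. To see this, note that there are $n\le\log_2N$ variables, which can be ordered in $n!\le2^N$ ways. For a given order, let $N_i$ be the product of the sizes of the first $i$ ranges. The $i$th variable has at most $2^{N_i}$ possible functions of its predecessors, where a constant function represents a variable that is not endogenous. Finally, $\sum_iN_i\le2N$.

For each $\mathcal F$ and each $S\subseteq[N]$, consider the clause

$$D=\Pr(\Phi^{\mathcal F})<1\ \sqcup\ \bigsqcup_{i\in S}\Pr(\hat\alpha_i)\le0\ \sqcup\ \bigsqcup_{i\notin S}\Pr(\hat\alpha_i)>0.$$

It is false exactly in the nonempty causal multiteams with function component $\mathcal F$ and support $S$. The valid clause $\bigsqcup_{\mathcal F}\Pr(\Phi^{\mathcal F})\ge1$ implies propositionally that one of the at most $16^N$ clauses $D$ is false. So it suffices to derive $D\sqcup\varphi$ for each $D$.

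If $D$ is valid, it is an axiom. Otherwise, the distributions of its countermodels form the set $P$ of rational probability vectors with support $S$.

Consider a conditional atom $\theta=\gamma\supset\eta$ of $\varphi$. If no assignment in $S$ satisfies $\gamma$ under $\mathcal F$, take the axiom $D\sqcup\theta$ and disregard $\theta$ from now on. Otherwise take the axiom $D\sqcup\Pr(\gamma)>0$, which lets the conditional atom $\gamma\supset\eta^C$ stand for $\theta^C$. After these at most $t$ axioms, any disjunction of remaining atoms and their negations that holds throughout $P$ costs a single clause, with $D$ as an extra disjunct.

*Choosing the clauses.* On $P$, each remaining atom says $g(x)\rhd r$, where $g$ is either $x(A|B)$ or a difference $x(A)-x(A')$ with $A,A'$ disjoint. There are at most $2\cdot3^N$ such functions. Group the atoms by their functions $g_1,g_2,\dots$, and order each group by inclusion of the half-lines $\{y:y\rhd r\}$. Take the implications between consecutive atoms of each group, in both directions if their half-lines are equal. This costs at most $2t$ clauses.

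Next let $v$ be a valuation of the first $j-1$ groups whose set $P_v$ of realizations in $P$ is nonempty. Take the following two implications, whenever the atoms in question exist:

- $v$ implies the strongest atom of group $j$ that is true throughout $P_v$;
- $v$ implies the negation of the weakest atom of group $j$ that is false throughout $P_v$.

We claim that every valuation satisfying all these implications is realized in $P$. Suppose inductively that its restriction $v$ to the first $j-1$ groups is realized. The set $P_v$ is convex over $\mathbb Q$, and $g_j$ is linear or a quotient of linear forms with positive denominator. So $I=g_j(P_v)$ is an interval of $\mathbb Q$.

The true atoms of group $j$ confine $g_j$ to an upper half-line $H_1$, and the false ones confine it to a lower half-line $H_2$. Either may be all of $\mathbb Q$. The implications within the group ensure that $H_1$ meets $H_2$. Together with the two implications for $v$, they ensure that both meet $I$. Three pairwise intersecting intervals have a common point, which completes the induction.

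Since $\varphi$ is valid, it is true under every valuation realized in $P$. Hence $D\sqcup\varphi$ follows propositionally.

*Counting.* In dimension at most $N-1$, any $t$ open or closed half-spaces have at most

$$\sum_{i<N}\binom ti\le\Big(\frac{et}{N-1}\Big)^{N-1}$$

membership patterns. This is the usual bound on the number of cells of a hyperplane arrangement, applied after shifting the boundaries off one chosen point for each pattern. The total number of clauses is therefore at most

$$1+16^N\Big(3t+4\cdot3^N\Big(\frac{et}{N-1}\Big)^{N-1}\Big).$$

Two instances of T1 complete the proof: one assembles the negations $\theta^C$ from their conjuncts, and the other derives $\varphi$. With the applications of MP, the number of lines is linear in the number of clauses. This gives the stated bound.

Finally, the sets on which the disjuncts are false are convex subsets of $P$. By Helly's theorem, which holds over $\mathbb Q$, each clause containing $D$ can be replaced by a valid subclause with at most $N$ further disjuncts. The one other clause has width at most $8^N$. ∎

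**Theorem 6.2 (Tight bounds).** *Let $\sigma$ have $N\ge5$ assignments.*

1. *For $t\ge3N$, with an absolute constant $c$,*
$$\frac1N\Big(\frac{t}{2N}\Big)^{N-1}\le\kappa_\sigma(t)\le\Big(\frac{ct}{N}\Big)^{N-1}.$$
*For $15\le t\le3N$, we have $\kappa_\sigma(t)=2^{\Theta(t)}$.*
2. *Fix $\sigma$. In every weakly complete schematic system of bounded width, some valid $t$-formulas of length $t(\log t)^{O(1)}$ need $\Omega(t^{N-1})$ lines. There is such a system in which $O(t^{N-1})$ lines suffice for every valid $t$-formula.*
3. *If $\sigma$ consists of $n\ge3$ binary variables, some valid formula of length $2^{O(n)}$ has cost at least $2^{2^n-n-1}$, although it follows propositionally from $O(4^n)$ valid disjunctions of linear inequalities.*

*Proof.* 1) For $t\ge3N$, use Proposition 6.1 and Theorem 5.7(1) with $L=\lfloor t/N\rfloor-1\ge t/(2N)$. For $15\le t\le3N$, use Lemma 3.1 and Theorem 5.7(1) with $L=2$ and only $\lfloor t/3\rfloor$ of the assignments.

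2) The lower bound is Theorem 5.7(2) with $L=\lfloor t/N\rfloor-1$. For the upper bound, take as schemes all valid clauses within the width bound of Proposition 6.1. This system is weakly complete by Lemma 3.1 and Proposition 6.1.

3) Take $N=2^n$ and $L=2$ in Theorem 5.7(1) and Lemma 5.2. ∎

## 7 Conclusions

Over a signature with $N\ge5$ assignments, the infinitary rules for $\mathcal{PCO}$ can be traded for axioms, keeping weak completeness, at a polynomial cost of degree $N-1$. This is the dimension of the simplex of distributions, and neither valid clauses nor sound schemes of bounded width achieve a smaller degree. Our construction does not treat $N\le4$.

Some restriction on the axioms is unavoidable, since one could take every valid formula as an axiom. Our bounds also do not cover additional rules that preserve validity but not truth. It would be interesting to know whether a rule that introduces a fresh random event, like the polarization rule for comparative probability (Burgess, 2010; Ibeling et al., 2023), gives short proofs of $\varphi_{N,L}$ without adding arithmetic to the language.
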